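\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=27mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fn}{\mathfrak n}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fa}{\mathfrak a}
\newcommand{\mm}{\mathbf m}
\newcommand{\tI}{\mathrm I}
\newcommand{\tII}{\mathrm{II}}
\newcommand{\tIII}{\mathrm{III}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\title{\bf Convergence Speed of Analytic Functions of the\\ Arimoto-Blahut Iterates and the Ordering Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
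\maketitle

\begin{abstract}
We study the values taken along the Arimoto-Blahut iterates by an arbitrary function that is real analytic at their limit. For every finite channel and every positive initial distribution, these values are either smaller than every exponential or asymptotic to $c\,\theta^NN^{a_0}(\log N)^{a_1}(\log\log N)^{a_2}\cdots$, with $c\neq0$, $\theta>0$ and finitely many factors. If the inputs used by the limit are connected through common outputs, as they are for every positive channel matrix, the first alternative occurs only for sequences that are eventually zero. For such channels no analytic function of the iterates oscillates. Nakagawa, Takei, Hara and Watabe found the leading term, of order $1/N$, for a second order model of the algorithm under several assumptions. The first step of our proof gives this term for the algorithm itself without those assumptions. We also prove their ordering conjecture for every canonical recurrence formula that comes from a channel, and disprove it for general diagonally dominant coefficients.
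\end{abstract}

\section{Introduction}
The capacity of a discrete memoryless channel is usually computed by the iteration $\lambda^{N+1}=F(\lambda^N)$ of Arimoto \cite{ari} and Blahut \cite{bla}, which converges to a capacity-achieving distribution $\lambda^*$. Nakagawa, Takei, Hara and Watabe \cite{nthw} traced its slow convergence to the type-II indices. These are the inputs which have probability zero under $\lambda^*$ but satisfy the Kuhn-Tucker condition with equality.

Their main theorem \cite[Theorems 8 and 9]{nthw} concerns the second order truncation of $F$. It states that, when type-II indices exist, some initial vector gives an error asymptotic to a constant vector divided by $N$. The proof assumes that the channel matrix has full row rank, that certain eigenvalues are distinct, that a certain vector is positive, and that the type-II coordinates determine the others linearly. To reach other initial vectors, they conjectured that the normalized type-II coordinates eventually stay in a fixed order.

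A leading term cannot settle such a question. Two coordinates may agree up to $O(N^{-a})$ for every $a$ and still be different, and then their order depends on a quantity that no expansion in powers and logarithms of $N$ detects.

In this paper we treat all analytic quantities at once, for the algorithm itself. Let the channel and the positive initial distribution be arbitrary, and let $g$ be real analytic at $\lambda^*$. Our main result, Theorem \ref{th:main}, says that $g(\lambda^N)$ is either smaller than every exponential or satisfies
\begin{equation}\label{eq:intro}
g(\lambda^N)\sim c\,\theta^NN^{a_0}(\log N)^{a_1}\cdots(\underbrace{\log\cdots\log}_{k}N)^{a_k},\qquad c\neq0,\ \theta>0,\ a_j\in\R .
\end{equation}
The same alternative holds for the remainder after subtracting the right hand side, and for each later remainder. Under a connectivity condition, which every positive channel matrix satisfies, $g(\lambda^N)$ either obeys (\ref{eq:intro}) or is exactly zero from some $N$ on. The theorem also identifies $\lim N(\lambda^N-\lambda^*)$, so it extends the main theorem of \cite{nthw} to the true iterates with none of the four assumptions. The conjecture is decided in Theorem \ref{th:conj}.

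Two limitations should be noted. For general $g$ we prove that the constants in (\ref{eq:intro}) exist, but we give no formula for them. Without connectivity, nonzero sequences smaller than every exponential do occur, and we do not determine their signs.

\section{Related works}
Exponential convergence under nondegeneracy or interiority assumptions is studied in \cite{ari,mat,yu}, and more recently in \cite{fas,wan}. Orders of convergence of general Bregman methods at boundary solutions are studied in \cite{azi}. Besides \cite{nthw}, the closest work is that of Nakagawa, Takei and Hara \cite{nth}. They obtain the $1/N$ limit for the canonical form of the second order recurrence formula, with initial values in $(0,1/2]$, under sign and diagonal dominance conditions. Their proof avoids the conjecture and does not decide it.

Non-oscillation is better understood in continuous time. Rolin, Sanz and Sch\"afke \cite{rss} treat a class of analytic differential equations by summing divergent series, and the recent preprints \cite{pre1,pre2} treat gradient trajectories. We do not use these results. We need orbits of a map, which may be non-invertible, and their asymptotic form as functions of time.

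Several of our tools are borrowed. Step 1 uses Volterra's Lyapunov function \cite{hof} and, like \cite{nth}, polygonal interpolation. Hardy fields are used as in \cite{ros}; for sequences see \cite{bos}. The linear arguments adapt Poincar\'e's theorem and the usual block diagonalization of difference systems \cite{bod}. Obtaining a linear equation from an ascending chain of ideals is a known device \cite{nov}, and the Baire category argument in Step 4 goes back to Croft and Kingman \cite{kin}. Soudry et al.\ \cite{sou} showed, for gradient descent on separable data, that nested degeneracies produce iterated logarithms; our induction runs over a similar nest.

\section{Channel matrix and channel capacity}
Let $\Phi=(P^i_j)$ be an $m\times n$ stochastic matrix without zero columns. Its rank is arbitrary. Vectors are columns, $|\cdot|$ is the $\ell^1$ norm, $\mathbf 1$ is the all-one vector, and $K$ denotes various positive constants. Put
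\[
Q_j(\lambda)=\sum_i\lambda_iP^i_j,\qquad D_i(\lambda)=\sum_jP^i_j\log\frac{P^i_j}{Q_j(\lambda)},\qquad \Gamma_{ik}(\lambda)=\sum_j\frac{P^i_jP^k_j}{Q_j(\lambda)} .
\]
The capacity $C$ is the maximum of $I(\lambda,\Phi)=\sum_i\lambda_iD_i(\lambda)$ over probability vectors. By the Kuhn-Tucker condition, a maximizer $\lambda^*$ has $D_i(\lambda^*)\le C$, with equality when $\lambda_i^*>0$. Hence $Q(\lambda^*)>0$, and the functions above are analytic near $\lambda^*$ in $\R^m$. There we have
\begin{equation}\label{eq:gamma}
\partial D_i/\partial\lambda_k=-\Gamma_{ik},\qquad \Gamma(\lambda)\lambda=\mathbf 1 .
\end{equation}

\section{Arimoto-Blahut algorithm}
\subsection{Definition of the algorithm}
Starting from a probability vector $\lambda^0>0$, the algorithm is
\[
\lambda^{N+1}=F(\lambda^N),\qquad F_i(\lambda)=\frac{\lambda_ie^{D_i(\lambda)}}{\sum_k\lambda_ke^{D_k(\lambda)}} .
\]
The sequence converges to a maximizer, whether or not the maximizer is unique \cite{ari,csi}. From now on $\lambda^*$ denotes this limit, and $\Gamma^*=\Gamma(\lambda^*)$.

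\subsection{Type of index}\label{sec:type}
As in \cite{nthw}, an index $i$ is of type I if $\lambda^*_i>0$, of type II if $\lambda_i^*=0$ and $D_i(\lambda^*)=C$, and of type III if $D_i(\lambda^*)<C$. The corresponding parts of a vector $e$ are $e_\tI,e_\tII,e_\tIII$. Join two type-I indices $i,k$ by an edge if $P^i_jP^k_j>0$ for some $j$. We say that the {\it connectivity condition} holds if this graph is connected.

Define
\[
\cF=\{e\in\R^m: e_\tIII=0\},\qquad E=\{e\in\cF:(\Gamma^*e)_\tI=0\}.
\]
The vectors $e\in E$ with a prescribed part $e_\tII=v$ are the minimizers of the positive semidefinite form $e\cdot\Gamma^*e$ on $\{e\in\cF:e_\tII=v\}$, so they exist. Let $Lv$ be the one with the least value of $\sum_{i\in\tI}e_i^2/\lambda_i^*$. The map $L$ is linear. Put
\begin{equation}\label{eq:A}
A=L^T\Gamma^*L,\qquad \Psi(v)=\tfrac12v\cdot Av-\mathbf 1\cdot v .
\end{equation}
Note that $Av=(\Gamma^*Lv)_\tII$.

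\subsection{Scale of convergence speeds}
Let $\ell_0(t)=t$ and $\ell_{j+1}=\log\ell_j$. A {\it monomial} is a germ at $+\infty$ of the form
\[
\fm(t)=\theta^{\,t}\ell_0(t)^{a_0}\cdots\ell_k(t)^{a_k},\qquad\theta>0,\ k\ge0,\ a_j\in\R .
\]
It is {\it small} if it tends to $0$. Of two distinct monomials, one is a small monomial times the other. The notation $\gamma\sim c\,\fm$ always includes $c\ne0$. The symbol $\mm$ denotes a finite list of small monomials.

Sequences that agree for large $N$ are identified, and $\gamma^+$ denotes the shift $N\mapsto\gamma(N+1)$. A sequence is {\it flat} if it is $O(N^{-a})$ for all $a$. It is {\it negligible} if it is $O(\delta^N)$ for all $\delta>0$.

A convergent sequence $z^N\to z^*$ is {\it tame} if, for every list $\mm$ and every $g$ real analytic at $(z^*,0)$, the sequence $g(z^N,\mm(N))$ is negligible or $\sim c\,\fm(N)$ for some monomial $\fm$. It is {\it strictly tame} if every such sequence is eventually zero or $\sim c\,\fm(N)$. Strictly tame curves are defined in the same way, with a real variable in place of $N$.

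The next lemma lets us treat monomials as additional coordinates of an orbit.

\begin{lemma}\label{le:clock}
Every list $\mm$ can be enlarged so that $\mm(N+1)=F_0(\mm(N))$, where $F_0$ is an analytic local diffeomorphism fixing $0$. The matrix $DF_0(\mm(N))$ is triangular, and each diagonal entry is $\fn^+/\fn$ for a monomial $\fn$.
\end{lemma}
\pf Add $t_j=1/\ell_j$ for $0\le j\le k$, with $k$ large enough. The ratios $\rho_j=\ell_j^+/\ell_j$ satisfy $\rho_0=1+t_0$ and $\rho_j=1+t_j\log\rho_{j-1}$. Let $F_0$ send $t_j$ to $t_j/\rho_j$, and each original monomial $\fm$ to $\theta\fm\prod_j\rho_j^{a_j}$. The diagonal entries are $\rho_j^{-2}=(t_j^2)^+/t_j^2$ and $\fm^+/\fm$.\eop

\begin{lemma}\label{le:strict}
A tame orbit of an analytic map which is a local diffeomorphism at the limit is strictly tame.
\end{lemma}
\pf Let $\tilde F$ be the product of the map with $F_0$, and let $Z^N=(z^N,\mm(N))$. The analytic germs that are negligible along $Z^N$ form an ideal, which is stable under composition with $\tilde F^{-1}$. The ring of germs is Noetherian, so the ideal has a finite column $G$ of generators, and $G\circ\tilde F^{-1}=MG$ for an analytic matrix $M$. For large $N$ it follows that $|G(Z^N)|\le K^j|G(Z^{N+j})|$ for all $j$. The right hand side tends to $0$ as $j\to\infty$.\eop

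\section{Taylor expansion of $F(\lambda)$ about $\lambda=\lambda^*$}
\subsection{Standard maps}
Our proof is an induction which leaves the class of Arimoto-Blahut maps, so we isolate the structure that it needs. Consider an analytic map near $0$ in variables $z=(y,v,\zeta)$, where any of the three groups may be absent. We call it {\it standard} if it has the form
\begin{equation}\label{eq:std}
\begin{aligned}
y^+&=\Theta y+O(|\zeta|+|z|^2),\\
v_i^+&=v_i\bigl(1-(Av)_i+O(|y|+|\zeta|+|v|^2)\bigr),\\
\zeta_i^+&=\zeta_i\bigl(\vartheta_i+\beta_i(v)+O(|y|+|\zeta|+|v|^2)\bigr),
\end{aligned}
\end{equation}
with analytic remainders and linear forms $\beta_i$, and if the following conditions hold.
\begin{itemize}
\item[(S1)] $\Theta$ is diagonal with entries in $[0,1)$, and $0<\vartheta_i<1$.
\item[(S2)] $A$ is symmetric positive semidefinite, and $v\cdot Av>0$ whenever $v\ge0$, $v\ne0$.
\item[(S3)] Write $(\partial y^+/\partial y)(0,v,0)=\Theta+S(v)+O(|v|^2)$ with $S$ linear. For each eigenvalue $\theta>0$ of $\Theta$, the corresponding diagonal block $S_\theta(v)$ is symmetric.
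\end{itemize}
An orbit is {\it admissible} if $z^N\to0$ and $v^N>0$. The function $\Psi$ is defined from $A$ as in (\ref{eq:A}).

We will apply the following criterion to two different maps. Let $F_i(x)=x_if_i(x)$, with $f_i$ analytic near a fixed point $x^*\ge0$ and $0<f_i(x^*)\le1$. Call $i$ of type I if $x_i^*>0$, of type III if $f_i(x^*)<1$, and of type II otherwise. Let $a(x)$ be an analytic matrix, and put $\Gamma=aa^T$ and $X=\diag(x)$. A star denotes the value at $x^*$. Define $\cF,E,L,A$ as in Section \ref{sec:type}, with $x^*$ in place of $\lambda^*$. Let $\chi(s)$ be either $1-s$ or $e^{-s}$.

\begin{lemma}\label{le:crit}
Suppose that a positive orbit converges to $x^*$, and that
\begin{itemize}
\item[\rm(i)] $\sum_ic_i\log f_i\equiv0$ for every $c\in\cF$ with $\Gamma^*c=0$;
\item[\rm(ii)] for $e\in E$, $x=x^*+te$ and $\mu\in\cF$, we have $f_i(x)=1-t(\Gamma^*e)_i+O(t^2)$ for $i$ of type II, and
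\[
DF(x)\mu=\chi\bigl(X\Gamma(x)\bigr)\mu+O(|t||\mu_\tII|+t^2|\mu|);
\]
\item[\rm(iii)] $\chi\ge0$ on the eigenvalues of $X^*\Gamma^*$.
\end{itemize}
Then the orbit eventually lies on an invariant analytic submanifold through $x^*$, on which $F$ is standard, with matrix $A$, in coordinates $y$, $v=x_\tII$, $\zeta=x_\tIII$. On this submanifold $x-x^*=Lv+O(|y|+|\zeta|+|v|^2)$. If $\Gamma^*$ is nonsingular, the submanifold is open and the coordinates are linear in $x-x^*$.
\end{lemma}
\pf See Appendix \ref{ap:crit}.\eop

\subsection{The Arimoto-Blahut map}
\begin{theorem}\label{th:ab}
For every channel, the Arimoto-Blahut map satisfies the hypotheses of Lemma \ref{le:crit} at $\lambda^*$, with $\chi(s)=1-s$ and $a=\Phi\diag(Q)^{-1/2}$. Under the connectivity condition, its restriction to the hyperplane $\sum_i\lambda_i=1$ is a local diffeomorphism at $\lambda^*$.
\end{theorem}
\pf Write $f_i=e^{G_i}/Z$, where $G_i=D_i-C$ and $Z=\sum_k\lambda_ke^{G_k}$, and put $\Lambda=\diag(\lambda)$.

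If $c\in\cF$ and $\Gamma^*c=0$, then $\Phi^Tc=0$. Hence $\sum c_i=0$, and $\sum c_iG_i$ is constant. Its value at $\lambda^*$ is $0$, which gives (i).

Let $\lambda=\lambda^*+te$ with $e\in E$. By (\ref{eq:gamma}), $\sum e_i=\lambda^*\cdot\Gamma^*e=0$. Also $G_i=O(t^2)$ for type I, and $G_i=-t(\Gamma^*e)_i+O(t^2)$ for type II. Therefore $\lambda_ke^{G_k}=\lambda_k+O(t^2)$ for all $k$, and $Z=1+O(t^2)$. The derivative of the vector $(\lambda_ke^{G_k})_k$ in a direction $\mu\in\cF$ is
\[
\mu-\Lambda\Gamma(\lambda)\mu+O(|t||\mu_\tII|+t^2|\mu|).
\]
The coordinates of $\mu-\Lambda\Gamma(\lambda)\mu$ add up to $0$ by (\ref{eq:gamma}), so the derivative of $Z$ is of the size of the error term. This gives (ii). The matrix $\Gamma^*\Lambda^*$ is stochastic, which gives (iii).

Finally, let $DF(\lambda^*)\mu=0$. The type-III rows give $\mu_\tIII=0$, and then $\mu=\Lambda^*\Gamma^*\mu$. Thus $\mu$ is supported on type I, and $(\mu_i/\lambda_i^*)_{i\in\tI}$ is fixed by the stochastic matrix $(\Gamma^*_{ik}\lambda_k^*)_{i,k\in\tI}$. Under connectivity this matrix is irreducible, so $\mu$ is a multiple of $\lambda^*$. If also $\sum\mu_i=0$, then $\mu=0$.\eop

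\section{On the exact convergence speed}
Until Section \ref{sec:main}, $F$ is a standard map and $z^N$ is an admissible orbit. We show that $z^N$ is tame in four steps.
\begin{description}
\item[Step 1:] Approximate $Nv^N$ by a solution $u$ of a Lotka-Volterra equation in the time $\tau=\log N$.
\item[Step 2:] Assuming that $u$ lies in a suitable field of germs, expand $z^N$ up to flat errors.
\item[Step 3:] Under the same assumption, treat the functions that are flat along the orbit.
\item[Step 4:] Prove the assumption by induction on $\dim v$.
\end{description}

\subsection{Step 1}
We use a standard perturbation lemma.

\begin{lemma}\label{le:shadow}
Let $B$ be a constant matrix, let $b<b'$ be real, and let $r(\tau)=O(e^{-b'\tau})$ be piecewise continuous. Let $\psi(\tau,d)$ be continuous with $\psi(\tau,0)=0$, and suppose that its Lipschitz constant on $|d|\le e^{-b\tau}$ tends to $0$ as $\tau\to\infty$. Then $d'=Bd+\psi(\tau,d)+r$ has a solution with $|d|\le e^{-b\tau}$ for large $\tau$.
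\end{lemma}
\pf Increase $b$ slightly so that no eigenvalue of $B$ has real part $-b$. In the variation of constants formula, integrate from $\tau_0$ on the spectral subspace with real parts less than $-b$, and from $+\infty$ on the complementary one. This is a right inverse of $d/d\tau-B$ which is bounded, uniformly in $\tau_0$, for the norm $\sup_{\tau\ge\tau_0}e^{b\tau}|d(\tau)|$. For large $\tau_0$ the resulting integral equation is a contraction of the unit ball.\eop

\begin{lemma}\label{le:lead}
Every orbit that starts close enough to $0$ with $v>0$ is admissible. Along an admissible orbit $\zeta^N$ decays exponentially, and so does $z^N$ if $v$ is absent.

If $v$ is present, there are $\epsilon\in(0,1]$, a minimizer $\sigma\ne0$ of $\Psi$ on $\{v\ge0\}$, and a solution $u(\tau)\to\sigma$ of
\begin{equation}\label{eq:lv}
u_i'=u_i\bigl(1-(Au)_i\bigr)
\end{equation}
such that
\begin{equation}\label{eq:lead}
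z^N=\bigl(0,\,u(\log N)/N,\,0\bigr)+O(N^{-1-\epsilon}).
\end{equation}
The set $\cU=\{i:(A\sigma)_i=1\}$ contains the support of $\sigma$. We have $u_i>0$ for $i\in\cU$ and $u_i=0$ for $i\notin\cU$.
\end{lemma}
\pf For small $z$ with $v\ge0$, and suitable constants $\rho<1$ and $c>0$,
\[
|y^+|\le\rho|y|+K(|\zeta|+|v|^2),\quad|\zeta^+|\le\rho|\zeta|,\quad|v^+|\le|v|-c|v|^2+K|v|(|y|+|\zeta|).
\]
For small $\delta>0$, the quantity $|v|+\delta|y|+|\zeta|$ therefore decreases at each step by at least a fixed multiple of $|v|^2+|y|+|\zeta|$. The first two assertions follow.

Now let $v$ be present. Since $|v^{N+1}|/|v^N|\to1$, the same inequalities give $|\zeta|=O(|v|^2)$ and then $|y|=O(|v|^2)$ along the orbit. Hence
\begin{equation}\label{eq:red}
v_i^+=v_i\bigl(1-(Av)_i+O(|v|^2)\bigr).
\end{equation}
By (S2), the increment $1/|v^+|-1/|v|=v\cdot Av/|v|^2+O(|v|)$ eventually lies between two positive constants, and hence so does $N|v^N|$. Define $U(\tau)$ by $U(\log N)=Nv^N$ and linear interpolation of each $\log U_i$. Then $U$ is bounded, and (\ref{eq:red}) gives
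\[
(\log U_i)'=1-(AU)_i+O(e^{-\tau}).
\]

By (S2), $\Psi$ is convex and attains its minimum on $\{v\ge0\}$. For any minimizer $\sigma$ put $V_\sigma=\sum_i\bigl(U_i-\sigma_i+\sigma_i\log(\sigma_i/U_i)\bigr)\ge0$. By convexity,
\[
V_\sigma'=-\nabla\Psi(U)\cdot(U-\sigma)+O(e^{-\tau})\le-\bigl(\Psi(U)-\Psi(\sigma)\bigr)+O(e^{-\tau}).
\]
Thus $V_\sigma$ converges and $\Psi(U)-\Psi(\sigma)$ is integrable. Some limit point of $U$ is therefore a minimizer, and we take it as $\sigma$. Then $V_\sigma\to0$, so $U\to\sigma$. We have $\sigma\ne0$ because $N|v^N|$ is bounded below.

Optimality gives $(A\sigma)_i\ge1$, with equality if $\sigma_i>0$. Hence $U_i=O(e^{-2\epsilon\tau})$ for $i\notin\cU$ and some $\epsilon\in(0,1/2]$. The remaining coordinates solve the restriction of (\ref{eq:lv}) to $\cU$ with error $O(e^{-2\epsilon\tau})$. Apply Lemma \ref{le:shadow}, with $B$ the Jacobian matrix of this restricted field at $\sigma$. We obtain an exact solution $u_\cU=U_\cU+O(e^{-\epsilon\tau})$. It is eventually positive because $(\log U_i)'\to0$ for $i\in\cU$. Extending it by zero gives (\ref{eq:lead}).\eop

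When $v$ is absent, we omit $u$ and read (\ref{eq:lead}) with $\epsilon=1$.

\subsection{Step 2}
A Hardy field is a field of germs at $+\infty$ of differentiable real functions which is closed under differentiation. We call it a {\it monomial field} if it contains $g(\mm)$ for every list $\mm$ and every $g$ analytic at $0$, and if each nonzero element is $\sim c\,\fm$ for some monomial $\fm$. We call it {\it closed} if it also contains the primitives of its elements.

\begin{lemma}\label{le:field}
Closed monomial fields exist. If a strictly tame curve solves an autonomous polynomial differential equation, then its coordinates lie in a closed monomial field.
\end{lemma}
\pf See Appendix \ref{ap:field}.\eop

Fix a closed monomial field $\cH$. Let $\cE$ be the set of sequences $\gamma$ such that, for every $a$, there is $\eta\in\cH$ with $\gamma(N)=\eta(\log N)+O(N^{-a})$.

\begin{lemma}\label{le:ring}
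Every $\eta\in\cH$ satisfies $\eta'=O(|\eta|)$. The set $\cE$ is a ring of sequences of polynomial growth, stable under the shift, with the following properties.
\begin{itemize}
\item[\rm(a)] If $\gamma\in\cE$ and $\gamma=O(N^{-a})$, then $\gamma^+-\gamma=O(N^{-a-1})$.
\item[\rm(b)] If $\gamma\in\cE$ is not flat, then $\gamma\sim c\,\fm$ for some monomial, and $1/\gamma\in\cE$.
\item[\rm(c)] If $\gamma_k\in\cE$ and $\gamma_k=O(N^{-k})$ for $k\ge1$, then some $\gamma\in\cE$ satisfies $\gamma-\sum_{j\le k}\gamma_j=O(N^{-k})$ for all $k$.
\end{itemize}
\end{lemma}
\pf See Appendix \ref{ap:field}.\eop

A system $w'=Bw$, with $B$ over $\cH$, is {\it solvable} if all its solutions have coordinates in $\cH$. By variation of constants, the same then holds for $w'=Bw+\eta$ with $\eta$ over $\cH$. In particular, a block triangular system with solvable diagonal blocks is solvable.

A sequence $M$ of square matrices is {\it prepared} if the following hold for some $\epsilon\in(0,1]$, some constant diagonal matrix $J\ge0$, and some bounded matrix $B$ over $\cH$.
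\begin{itemize}
\item The rows of $M$ with $J_{ii}=0$ are $O(N^{-\epsilon})$.
\item The other rows agree with those of $J+B(\log N)/N$ up to $O(N^{-1-\epsilon})$.
\item For each eigenvalue $\theta>0$ of $J$, the system $w'=\theta^{-1}B_\theta w$ is solvable, where $B_\theta$ is the corresponding diagonal block of $B$.
\end{itemize}
Positive constant multiples of prepared matrices are prepared.

\begin{lemma}\label{le:boot}
Let $M$ be prepared and let $a\in\R$. If $r=O(N^{-a})$ and $r^+-Mr\in\cE^d$, then $r\in\cE^d+O(N^{-a-\epsilon/2})$. If the entries of $M$ also lie in $\cE$, then every solution of $r^+=Mr$ of polynomial growth lies in $\cE^d$.
\end{lemma}
\pf See Appendix \ref{ap:boot}.\eop

Let $A_\cU$ be the principal submatrix of $A$ on $\cU$. For the rest of Step 2 and in Step 3 we assume the following.
\begin{itemize}
\item[(H)] The coordinates of $u$ lie in $\cH$, and $w'=W(u(\tau))w$ is solvable for each $W(u)$ in the finite list
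\[
\theta^{-1}S_\theta(u),\qquad\vartheta_i^{-1}\beta_i(u),\qquad-(Au)_i,\qquad-A_\cU^{1/2}\diag(u_\cU)A_\cU^{1/2}.
\]
\end{itemize}
Every matrix in this list is symmetric and linear in $u$. This is what Step 4 will use.

\begin{lemma}\label{le:exp}
Under {\rm(H)}, $g(z^N,\mm(N))\in\cE$ for every analytic germ $g$ and every list $\mm$. Up to flat terms, $DF(z^N)$ is block triangular, and each diagonal block is prepared and of the form $J+O(1/N)$.
\end{lemma}
\pf Let $\bar F$ be the restriction of $F$ to $\zeta=0$, and let $\bar z=(y,v)$. At points $(0,u(\log N)/N)+O(N^{-1-\epsilon})$ we have
\[
D\bar F=\diag(\Theta,I)+B(\log N)/N+O(N^{-1-\epsilon}),
\]
where $B$ is linear in $u$. Its diagonal blocks are $B_\theta=S_\theta(u)$ for $0<\theta<1$, and $B_1=-\diag(Au)-\diag(u)A$.

We check that $w'=B_1w$ is solvable. For $i\notin\cU$ the equation is $w_i'=-(Au)_iw_i$, so only the diagonal block on $\cU$ remains. By (\ref{eq:lv}), the substitution $w_i=e^{-\tau}u_ih_i$ turns this block into $h'=-A_\cU\diag(u_\cU)h$. The solution with $h(\tau_0)=h_0$ is $h_0+A_\cU^{1/2}k$, where
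\[
k'=-A_\cU^{1/2}\diag(u_\cU)\bigl(A_\cU^{1/2}k+h_0\bigr),\qquad k(\tau_0)=0 .
\]
By (H), the coordinates of $k$ lie in $\cH$. Thus $D\bar F$ is prepared at the points considered.

Suppose that $\bar z=p+r$, with $p$ over $\cE$, $r=O(N^{-a})$ and $a\ge1+\epsilon$. By (\ref{eq:lead}) this is possible for $a=1+\epsilon$. Since $p=O(1/N)$, Taylor's formula shows that $\bar F(p)$ has entries in $\cE$. Since $\zeta$ is flat,
\[
r^+-\Bigl(\int_0^1D\bar F(p+sr)\,ds\Bigr)r=\bar F(p)-p^++\text{(flat)} .
\]
The integral is prepared, so Lemma \ref{le:boot} raises $a$ by $\epsilon/2$. By repetition, the coordinates of $z$ lie in $\cE$.

Next, $g(z,\mm)=\sum_{|\alpha|<k}g_\alpha(\mm)z^\alpha+O(N^{-k})$ for every $k$. The members of $\mm$ with $\theta<1$ are flat. Those with $\theta=1$ are small monomials in the variable $\log N$. Hence $g_\alpha(\mm)\in\cE$, which proves the first assertion.

In the row of $DF(z^N)$ belonging to $\zeta_i$, the off-diagonal entries are flat. The diagonal entry is $\vartheta_i+\beta_i(u(\log N))/N+O(N^{-1-\epsilon})$, which is prepared by (H). This proves the second assertion.\eop

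\subsection{Step 3}
Lemmas \ref{le:ring} and \ref{le:exp} handle every function that is not flat along the orbit. For the others we construct an exact linear recurrence and show that it is built from tensor powers of the Jacobian matrix.

By Lemma \ref{le:ring}(b), the quotient $\cK$ of $\cE$ by the flat sequences is a field. A {\it module} will mean a finite dimensional $\cK$-vector space with an additive map $\phi$ to itself such that $\phi(\gamma e)=\gamma^+\phi(e)$. Its matrix in a basis is defined by $\phi e_i=\sum_jM_{ij}e_j$. A change of basis replaces $M$ by $T^+MT^{-1}$. The substitution $G\mapsto TG$ has the same effect on a recurrence $G^+=MG$.

A module, or its matrix, is {\it good} if the module has a filtration by submodules in which each successive quotient has a matrix of one of two kinds:
\begin{equation}\label{eq:good}
\text{a $1\times1$ constant $\theta>0$,}\qquad\text{or}\qquad\text{a matrix that is $O(N^{-\epsilon})$ for some $\epsilon>0$.}
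\end{equation}

\begin{lemma}\label{le:good}
{\rm(a)} Submodules, quotients, extensions and tensor products of good modules are good.

{\rm(b)} A prepared matrix over $\cE$ of the form $J+O(1/N)$ is good.

{\rm(c)} Let $G^+=MG$, where $M$ is a matrix over $\cE$ whose image over $\cK$ is good. Then either $G$ is negligible, or there is $\theta>0$ such that $\theta^{-N}G$ has entries in $\cE$ and is not flat.
\end{lemma}
\pf See Appendix \ref{ap:good}.\eop

We quote two facts from commutative algebra \cite[\S\S8, 19, 30]{mats}. Let $P$ be a prime ideal in the ring $\mathcal O$ of real convergent power series in $d$ variables. Let $R=\mathcal O_P$, with maximal ideal $\fp$ and residue field $\Bbbk$.
\begin{itemize}
\item {\it Jacobian criterion.} The ring $R$ is regular, and the gradients of the elements of $P$ span a subspace of $\Bbbk^d$ of dimension $\operatorname{ht}P=\dim_\Bbbk\fp/\fp^2$. Thus the gradient map $\fp/\fp^2\to\Bbbk^d$ is injective.
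\item {\it Artin-Rees lemma.} For every ideal $\fa$ of $R$, we have $\fa\cap\fp^k\subset\fp\fa$ for large $k$.
\end{itemize}

\begin{theorem}\label{th:flat}
Under {\rm(H)}, the orbit $z^N$ is tame.
\end{theorem}
\pf Enlarge $\mm$ by Lemma \ref{le:clock}, and put $\tilde F=F\times F_0$ and $Z^N=(z^N,\mm(N))\in\R^d$. The matrix $DF(z^N)$ is good by Lemmas \ref{le:exp} and \ref{le:good}. A monomial is of the form $\fn=\theta^N\fn_0$ with $\fn_0$ invertible in $\cE$, and $T=1/\fn_0$ changes $\fn^+/\fn$ into $\theta$. Hence $DF_0(\mm(N))$ is good as well. So the module $\mathcal W=\cK^d$ with matrix $D\tilde F(Z^N)$ is good.

By Lemma \ref{le:exp}, evaluation along $Z^N$ is a ring homomorphism $\mathcal O\to\cE$. It turns composition with $\tilde F$ into the shift. The germs with flat values form the kernel of $\mathcal O\to\cK$, hence a prime ideal $P$. Moreover $g\in P$ if and only if $g\circ\tilde F\in P$. Therefore both evaluation and composition with $\tilde F$ extend to $R=\mathcal O_P$, and $\Bbbk$ becomes a subfield of $\cK$.

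Call an ideal of $R$ stable if composition with $\tilde F$ maps it into itself. If $\fa\supset\fa'\supset\fp\fa$ are stable ideals, then $\cK\otimes_\Bbbk(\fa/\fa')$ is a module with $\phi(\gamma\otimes g)=\gamma^+\otimes(g\circ\tilde F)$. We call $\fa/\fa'$ good if this module is good. Extension of scalars from $\Bbbk$ to $\cK$ is exact, so Lemma \ref{le:good}(a) applies to these quotients.

We claim that $\fa/\fp\fa$ is good for every stable ideal $\fa$. By the Jacobian criterion and the chain rule, the gradient embeds $\cK\otimes_\Bbbk(\fp/\fp^2)$ as a submodule of $\mathcal W$. Hence $\fp/\fp^2$ is good. For each $k\ge0$, $\fp^k/\fp^{k+1}$ is a quotient of its $k$th tensor power and is good too. The images of the ideals $\fa\cap\fp^k$ filter $\fa/\fp\fa$, and this filtration reaches $0$ by the Artin-Rees lemma. Its $k$th successive quotient is a quotient of
\[
(\fa\cap\fp^k)/(\fa\cap\fp^{k+1})\ \subset\ \fp^k/\fp^{k+1}.
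\]
This proves the claim.

Now take $g\in\mathcal O$, $g\neq0$, and put $\gamma(N)=g(Z^N)$. Let $\fa$ be the stable ideal generated by $g\circ\tilde F^j$, $j\ge0$. Choose $g_1,\dots,g_r$ among these germs so that their classes form a basis of $\fa/\fp\fa$. By Nakayama's lemma they generate $\fa$, so $g_i\circ\tilde F=\sum_jM_{ij}g_j$ with $M_{ij}\in R$. Evaluation gives the exact recurrence
\[
G^+=MG,\qquad G(N)=\bigl(g_i(Z^N)\bigr)_i ,
\]
whose matrix is good by the claim. The entries of $G$ are shifts of $\gamma$, and $\gamma$ is an $\cE$-linear combination of them.

Apply Lemma \ref{le:good}(c). If $G$ is negligible, so is $\gamma$. Otherwise $\theta^{-N}\gamma\in\cE$. This sequence is not flat, since then all entries of $\theta^{-N}G$ would be flat. Lemma \ref{le:ring}(b) now gives $\gamma\sim c\,\fm$.\eop

\subsection{Step 4}
The vector $\sigma$ has at least one positive coordinate. So the equation for $u$ has fewer degenerate coordinates than the map we started from, and we can use induction.

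\begin{lemma}\label{le:flow}
Suppose that all admissible orbits of standard maps with $\dim v\le k$ are tame. Let $A'$ be symmetric positive semidefinite, and let $\sigma\ge0$ have at most $k$ zero coordinates. Let $W(x)$ be a symmetric matrix, affine in $x$, with $W(\sigma)$ negative definite. Then every solution of
\begin{equation}\label{eq:flow}
x'=-XA'(x-\sigma),\qquad w'=W(x)w
\end{equation}
with $x>0$ and $x\to\sigma$ is a strictly tame curve.
\end{lemma}
\pf We first apply Lemma \ref{le:crit} to the time-one map $F$ of the first equation, with $x^*=\sigma$, $\Gamma=A'$ and $\chi(s)=e^{-s}$. Here $\log f_i=-\int_0^1(A'(x(s)-\sigma))_i\,ds$. There are no type-III indices, and (i) and (iii) are clear.

At $x=\sigma+te$ with $e\in E$ the vector field is $O(t^2)$, so the solution moves by $O(t^2)$ in unit time. This gives the formula for $f_i$ in (ii). It also gives $DF(x)=\exp(-XA'-t\Delta)+O(t^2)$, where $\Delta=\diag(A'e)$ vanishes on type I. By Duhamel's formula,
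\[
DF(x)\mu=e^{-XA'}\mu-t\int_0^1e^{-(1-s)X^*A'}\Delta\,e^{-sX^*A'}\mu\,ds+O(t^2|\mu|).
\]
The type-II part of $e^{-sX^*A'}\mu$ is $\mu_\tII$, so (ii) holds.

Write $w$ in an orthonormal eigenbasis of $W(\sigma)$ and add it to the group $y$. The time-one map is linear in $w$. Over $x=\sigma+tLv+O(t^2)$ its matrix is $\exp W(x)+O(t^2)$, which is symmetric to first order. At $w=0$ the Jacobian matrix has no entries linking $x$ and $w$. Hence the enlarged map is standard with $\dim v\le k$, and $w\to0$. The map is a local diffeomorphism, so $(x(N),w(N))$ is strictly tame by the hypothesis and Lemma \ref{le:strict}. Replacing $A',W$ by $hA',hW$ gives the same for $(x(hN),w(hN))$, for every $h>0$.

Let $\varphi(\tau)=g(x(\tau),w(\tau),\mm(\tau))$ with $g$ analytic. The ratios $\rho_j=\ell_j(hN)/\ell_j(N)$ satisfy $\rho_0=h$ and $\rho_j=1+(\log\rho_{j-1})/\ell_j(N)$. Thus $\mm(hN)$ is an analytic function of small monomials in $N$, and $\varphi(hN)$ has eventually constant sign for each $h$. The closed sets
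\[
\{h\in[1,2]:\ \pm\varphi(hN)\ge0\text{ for all }N\ge N_0\},\qquad N_0\text{ large},
\]
therefore cover $[1,2]$. By Baire's theorem one of them contains an interval $(h_1,h_2)$. The intervals $(Nh_1,Nh_2)$, $N\ge N_0$, cover a half-line. So $\varphi\ge0$ or $\varphi\le0$ on a half-line.

For any monomial $\fn$, the function $\fn\,(\varphi/\fn)'=\varphi'-\varphi\,\fn'/\fn$ is of the same kind as $\varphi$, with a longer list $\mm$. Hence $\varphi/\fn$ is eventually monotone. If $\varphi(N)$ is eventually zero, then $\varphi(\tau)$ is therefore eventually zero. If $\varphi(N)\sim c\,\fn(N)$, then $\varphi(\tau)\sim c\,\fn(\tau)$.\eop

\begin{theorem}\label{th:std}
Every admissible orbit of a standard map is tame.
\end{theorem}
\pf We use induction on $\dim v$. By Theorem \ref{th:flat} it is enough to find a closed monomial field that satisfies (H). If $v$ is absent, any closed monomial field does.

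Let $\dim v=k+1$. On $\cU$, equation (\ref{eq:lv}) is the first equation of (\ref{eq:flow}) with $A'=A_\cU$. Since $\sigma\ne0$, the vector $\sigma_\cU$ has at most $k$ zero coordinates. Choose a basis of solutions for each system in (H), stack all these solutions in one vector, and multiply it by $e^{-K\tau}$. The result $w$ solves $w'=W(u_\cU)w$, where $W$ is block diagonal, symmetric and affine. For large $K$ the matrix $W(\sigma_\cU)$ is negative definite. By Lemma \ref{le:flow} the curve $(u_\cU,w)$ is strictly tame, so by Lemma \ref{le:field} its coordinates lie in a closed monomial field. This field contains $e^{K\tau}$, and hence satisfies (H).\eop

\subsection{Main theorem}\label{sec:main}
We return to the Arimoto-Blahut map, with $L$, $A$ and $\Psi$ as in Section \ref{sec:type}.

\begin{theorem}\label{th:main}
Let $\Phi$ be any channel matrix without zero columns, and let $\lambda^0>0$.
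\begin{itemize}
\item[\rm(a)] The sequence $\lambda^N$ is tame. That is, for every list $\mm$ of small monomials and every $g$ real analytic at $(\lambda^*,0)$, the sequence $g(\lambda^N,\mm(N))$ is negligible or
\[
g(\lambda^N,\mm(N))\sim c\,\theta^N\ell_0(N)^{a_0}\cdots\ell_k(N)^{a_k}
\]
for some $c\ne0$, $\theta\in(0,1]$, $k\ge0$ and $a_j\in\R$.
\item[\rm(b)] Under the connectivity condition, every negligible sequence in {\rm(a)} is eventually zero.
\item[\rm(c)] If there are no type-II indices, $\lambda^N\to\lambda^*$ exponentially. Otherwise $N(\lambda^N-\lambda^*)\to L\sigma\ne0$, where $\sigma$ is a minimizer of $\Psi$ on $\{v\ge0\}$.
\item[\rm(d)] Let $\operatorname{rank}\Phi=m$, and let type-II indices exist. Then $\sigma$ is unique. For every sufficiently small $\bar\mu^0$ with $\bar\mu^0_\tII>0$, the second order recurrence formula
\[
\bar\mu^{N+1}=DF(\lambda^*)\bar\mu^N+\tfrac12D^2F(\lambda^*)[\bar\mu^N,\bar\mu^N]
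\]
defines a tame sequence, and $N\bar\mu^N\to L\sigma$.
\end{itemize}
\end{theorem}
\pf By Theorem \ref{th:ab} and Lemma \ref{le:crit}, $\lambda^N$ is an analytic function of an admissible orbit of a standard map. So (a) follows from Theorem \ref{th:std}, and (c) from Lemma \ref{le:lead}. Part (b) is Lemma \ref{le:strict} on the hyperplane $\sum\lambda_i=1$.

In (d), $\Gamma^*$ and $A$ are positive definite, so $\Psi$ has one minimizer. The coordinates of Lemma \ref{le:crit} are linear, so truncation commutes with the change of coordinates. The second order truncation of a standard map is standard with the same $A$. Lemma \ref{le:lead} and Theorem \ref{th:std} apply to it.\eop

If $A$ is invertible and $A^{-1}\mathbf 1>0$, then $\sigma=A^{-1}\mathbf 1$. This is the case treated in \cite[Theorem 8]{nthw}. Since monomials are allowed as arguments of $g$, part (a) applies again after the leading term of $g(\lambda^N)$ is subtracted.

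Part (a) also gives monotonicity of every order. Suppose that $\gamma=g(\lambda^N)\sim c\,\fm$ tends to $0$. Then $\gamma-\gamma^+=(g-g\circ F)(\lambda^N)$ is not negligible, because its tail sums are $\gamma$. It is therefore $\sim c'\fm'$ for another monomial $\fm'$, and $cc'>0$. By repetition, for each fixed $j$ the $j$th forward difference of $\gamma$ eventually has the sign of $(-1)^jc$.

\section{On the ordering conjecture}
In \cite{nthw}, where $\operatorname{rank}\Phi=m$, the second order formula is reduced by requiring $\bar\mu$ to lie in the eigenspace of the Jacobian matrix for the eigenvalue $1$. In our notation this means $\bar\mu=Lv$. By condition (ii), the reduced formula is $v_i^+=v_i(1-(Av)_i)$, with $A$ positive definite. If $\sigma=A^{-1}\mathbf 1>0$, the variables $\xi_i=v_i/\sigma_i$ obey the {\it canonical form}
\begin{equation}\label{eq:canon}
\xi_i^+=\xi_i\bigl(1-(q\xi)_i\bigr),
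\end{equation}
with $q=A\diag(\sigma)$. The rows of $q$ are taken there to be probability vectors. The conjecture is that, after a permutation of the indices, $\xi_1^N\ge\xi_2^N\ge\cdots$ for all large $N$. It is posed in the setting of stochastic matrices $q$ with the diagonally dominant condition $q_{ii}>1/2$.

\begin{theorem}\label{th:conj}
{\rm(a)} Let $q=A\diag(\sigma)$ be stochastic, with $A$ symmetric positive definite and $\sigma>0$, and let $0<\xi^0_i\le1/2$. Then each $\xi_i^N-\xi_k^N$ is eventually zero or $\sim c\,\fm(N)$. In particular, the conjecture holds for every canonical form that comes from a channel, with or without diagonal dominance.

{\rm(b)} Let $(q\xi)_j=(2\xi_j+\xi_{j+1})/3$, with three indices taken modulo $3$. For every nonconstant $\xi^0\in(0,1/2)^3$, the sequence $\xi_1^N-\xi_2^N$ changes sign infinitely often. Thus diagonal dominance alone does not imply the conjecture.
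\end{theorem}
\pf (a) The coordinates stay positive and decrease. Their limits satisfy $\xi_i(q\xi)_i=0$, so they vanish because $q_{ii}>0$. In the variables $v$ the map is standard and is a local diffeomorphism. Apply Theorem \ref{th:std} and Lemma \ref{le:strict}.

(b) Let $T$ be the map (\ref{eq:canon}). We have $DT=I-\diag(q\xi)-\diag(\xi)q$. On the invariant cube $(0,1/2)^3$, the matrix $DT-I$ has $\ell^\infty$ operator norm less than $1$, so $T$ is injective there. Since $T$ commutes with cyclic permutation, $\xi^N$ is never a constant vector. Put $\omega=e^{2\pi\sqrt{-1}/3}$ and $w=\sum_j\omega^{-j}\xi_j$. Then $w^N\ne0$, and $|w|$ is comparable to $|\xi-\bar\xi\mathbf 1|$, where $\bar\xi$ is the mean of the coordinates.

By \cite[Theorem 3]{nth}, $N\xi_i^N\to1$ whenever $q$ is stochastic, $q_{ii}>1/2$ and $0<\xi_i^0\le1/2$. Hence, along the orbit,
\[
T(\xi)-T(\bar\xi\mathbf 1)=\Bigl(I-\frac{I+q+o(1)}N\Bigr)(\xi-\bar\xi\mathbf 1).
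\]
As $T(\bar\xi\mathbf 1)$ is a constant vector, we get $w^+=\bigl(1-(5+\omega+o(1))/(3N)\bigr)w$. So the argument of $w$ changes by $-(\sqrt3/6+o(1))/N$ at step $N$. These changes tend to $0$ and their sum diverges. Since $\xi_1-\xi_2$ is a nonzero real linear function of $w$, it changes sign infinitely often.\eop

Under the connectivity condition, Theorem \ref{th:main}(b) gives the analogous statement for the algorithm itself. For any fixed real weights $c_i$, the numbers $c_i(\lambda^N_i-\lambda_i^*)$ eventually stay in a fixed order.

\section{Examples of convergence speed}
\begin{example}\rm (A flat difference.) Take the rows $(0.8,0.1,0.1)$, $(0.1,0.8,0.1)$ and $(s,s,1-2s)$. Let $s\approx0.30$ be the root in $(0,0.45)$ of $D_3=D_1$ at $(1/2,1/2,0)$. This is Example 2 of \cite{nthw} without rounding. We have $\lambda^*=(1/2,1/2,0)$, the third index is of type II, $Lv=v(-1/2,-1/2,1)$, and $A=(0.9-2s)^2/0.09$.

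By (\ref{eq:red}), $1/\lambda_3^N=AN+O(\log N)$. The quantity $\rho=\log(\lambda_1/\lambda_2)$ satisfies
\[
\rho^+=\rho-0.7\log\frac{Q_1}{Q_2}=\rho\Bigl(\frac{41}{90}+\frac{49}{90}\cdot\frac{s}{0.45}\,\lambda_3+O(\lambda_3^2+\rho^2)\Bigr).
\]
If $\lambda_1^0\ne\lambda_2^0$, it never vanishes, because $|\log(Q_1/Q_2)|\le|\rho|$. Therefore
\[
\lambda_1^N-\lambda_2^N\sim c\,(41/90)^NN^{a},\qquad a=\frac{49s}{205(0.9-2s)^2}.
\]
Both errors are of order $1/N$, but their order relation is decided by this flat term.
\end{example}

\begin{example}\rm (A logarithm.) Consider the standard map $v_1^+=v_1(1-v_1-v_2)$, $v_2^+=v_2(1-v_1-2v_2)$. Here $\sigma=(1,0)$. Along an admissible orbit, the increment of $v_1/v_2$ is $v_1/(1-v_1-2v_2)\sim1/N$. Hence $v_2^N\sim1/(N\log N)$.
\end{example}

\begin{example}\rm (Failure of connectivity.) For the rows $(1,0)$, $(0,1)$ and $(1/2,1/2)$ we have $\lambda^*=(1/2,1/2,0)$, and the two type-I indices share no output. Direct calculation gives
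\[
\lambda_1^+-\lambda_2^+=\frac{\lambda_3(\lambda_1-\lambda_2)}{2Q_1Q_2\sum_k\lambda_ke^{D_k}} .
\]
Since $\lambda_3^N\to0$, the difference is negligible. It is never zero if $\lambda_1^0\ne\lambda_2^0$. So the hypothesis of Theorem \ref{th:main}(b) cannot be dropped.
\end{example}

\section{Convergence speed of $I(\lambda^N,\Phi)\to C$}
\begin{theorem}
For any channel and any $\lambda^0>0$, the gap $\gamma(N)=C-I(\lambda^N,\Phi)$ is negligible or $\sim c\,\fm(N)$. In the second case, for each fixed $j$, its $j$th forward difference eventually has the sign $(-1)^j$. If type-II indices exist, then $N^2\gamma(N)\to|\sigma|/2>0$.
\end{theorem}
\pf The first two assertions follow from Section \ref{sec:main}, because $I(\cdot,\Phi)$ is analytic at $\lambda^*$. With $\mu=\lambda-\lambda^*$, we have on the simplex
\[
C-I(\lambda,\Phi)=\sum_{i\in\tIII}\lambda_i\bigl(C-D_i(\lambda^*)\bigr)+\tfrac12\mu\cdot\Gamma^*\mu+O(|\mu|^3).
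\]
The sum decays exponentially by Lemma \ref{le:lead}. Hence $N^2\gamma\to\sigma\cdot A\sigma/2$, and $\sigma\cdot A\sigma=|\sigma|$ by optimality.\eop

When indices of types II and III are both present, \cite[Theorem 12]{nthw} gives only the bound $O(1/N)$ for this gap.

\section{Conclusion}
For every finite channel and positive initial distribution, an analytic function of the Arimoto-Blahut iterates is either negligible or asymptotic to a constant multiple of a monomial. Under the connectivity condition the negligible ones are eventually zero. Beyond analyticity, the multiplicative form of the update and its conserved quantities, the proof uses only the positivity and symmetry of the terms of order at most two. That symmetry makes the ordering conjecture true for channels, and the conjecture can fail without it. It remains open to bound the time after which the signs settle, and to describe the negligible sequences when connectivity fails.

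\appendix
\section{Proof of Lemma \ref{le:crit}}\label{ap:crit}
{\it Linear algebra.} Put $\Sigma(x)=a(x)^TXa(x)$. The matrix $\Sigma^*$ is symmetric positive semidefinite, and $\ker\Sigma^*=\ker X^*a^*$. Let $b_k$ be an orthonormal basis of its range with $\Sigma^*b_k=s_kb_k$, $s_k>0$. The vectors $\mu_k=X^*a^*b_k/s_k$ are supported on type I and satisfy
\[
a^{*T}\mu_k=b_k,\qquad X^*\Gamma^*\mu_k=s_k\mu_k .
\]
The linear forms $y_k(\mu)=b_k\cdot a^{*T}\mu$ vanish on $E$, because $a^{*T}E\subset\ker\Sigma^*$. For $\mu\in\cF$, the vector $a^{*T}(\mu-\sum_ky_k(\mu)\mu_k)$ lies in $\ker\Sigma^*$, so $\mu-\sum_ky_k(\mu)\mu_k\in E$. Thus $\cF=\operatorname{span}(\mu_k)\oplus E$.

{\it Coordinates.} Let $E_0=\{c\in E:c_\tII=0\}$. For $c\in E_0$ we have $c\cdot\Gamma^*c=0$, hence $a^{*T}c=0$. By (i), the function $\kappa_c(x)=\sum_{i\in\tI}c_i\log(x_i/x_i^*)$ is invariant under $F$, so it vanishes on the tail of the orbit. Its differential at $x^*$ vanishes on each $\mu_k$, and on $Lv$ by the definition of $L$. Its value on $c$ is positive if $c\neq0$.

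It follows that $y_k=y_k(x-x^*)$, $v=x_\tII$, $\zeta=x_\tIII$ and $\kappa_c$, with $c$ in a basis of $E_0$, are local coordinates. Let $\psi(y,v,\zeta)$ parametrize the invariant manifold $\kappa=0$. Then
\[
\psi(y,v,\zeta)=x^*+\sum_ky_k\mu_k+Lv+O(|\zeta|+|z|^2).
\]
If $\Gamma^*$ is nonsingular, then $E_0=0$ and the coordinates are linear.

{\it Conditions {\rm(S1)} and {\rm(S2)}.} Let $\hat F$ be the map $F$ in these coordinates. By (ii), $DF(x^*)$ multiplies $\mu_k$ by $\theta_k=\chi(s_k)$ and fixes $Lv$. Together with the formula for $f_i$ in (ii), this gives (\ref{eq:std}). Condition (iii) gives (S1).

Suppose that $v\ge0$, $v\ne0$ and $v\cdot Av=0$. Then $c=Lv$ satisfies $\Gamma^*c=0$. By (i), $\sum c_i\log x_i^N$ is eventually constant. But this sum tends to $-\infty$, which is a contradiction. This proves (S2).

{\it Condition {\rm(S3)}.} Put $z(t)=(0,tv,0)$, $x(t)=\psi(z(t))$ and $R(t)=a(x(t))^TD\psi(z(t))$. Then $x(t)=x^*+tLv+O(t^2)$ and $\hat F(z(t))=z(t)+O(t^2)$. Let $e_k$ be the unit vector of the coordinate $y_k$. The vector $D\psi\,e_k$ is supported on type I. Differentiate $\psi\circ\hat F=F\circ\psi$, and use (ii) and the identity $a^T\chi(X\Gamma)=\chi(\Sigma)a^T$. We get
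\[
R(t)\,D\hat F(z(t))\,e_k=\chi\bigl(\Sigma(x(t))\bigr)R(t)e_k+O(t^2).
\]
Let $R_1$, $B$ and $\chi_1$ be the derivatives at $t=0$ of $R$, $D\hat F(z(t))$ and $\chi(\Sigma(x(t)))$. The coefficients of $t$ give
\[
\theta_kR_1e_k+R(0)Be_k=\chi(\Sigma^*)R_1e_k+\chi_1b_k .
\]
Take the inner product with $b_l$, where $\theta_l=\theta_k$. The terms containing $R_1$ cancel. The vector $Be_k$ has no $\zeta$ part, and $R(0)$ maps each $e_j$ to $b_j$ and the $v$ directions into $\ker\Sigma^*$. Hence $S(v)_{lk}=b_l\cdot\chi_1b_k$. Since $\chi_1$ is symmetric, (S3) follows.\eop

\section{Proofs of Lemmas \ref{le:field} and \ref{le:ring}}\label{ap:field}
We use two classical facts \cite{ros}. Each element of a Hardy field has a limit in $[-\infty,\infty]$, and each Hardy field has a real closure which is a Hardy field.

\medskip\noindent{\bf Proof of Lemma \ref{le:field}:} We first show that a constant curve is strictly tame. The existence assertion then follows from the second assertion. Let $g(\mm)=\sum c_\alpha\mm^\alpha$. Whenever several exponents $\alpha$ give the same monomial, collect their coefficients under one of them. The new power series still converges absolutely at the positive point $\mm(\tau_0)$ for large $\tau_0$, and it represents the same germ. If it is not zero, its support has finitely many minimal elements by Dickson's lemma. Let $\alpha$ be the one with the largest monomial. Every other term is divisible by another minimal term or by some $\mm^\alpha\fm_i$. Hence $g(\mm)\sim c_\alpha\mm^\alpha$.

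Now let $x(\tau)$ be a strictly tame solution. Consider the germs $\fn\,g(x,\mm)$, where $\fn$ is a monomial, $g$ is analytic and $\mm$ is any list. They are closed under products and derivatives. They are closed under sums, by factoring out the larger monomial. Each nonzero one is $\sim c\,\fm$, so their quotients form a monomial field. By Zorn's lemma it lies in a maximal monomial field $\cH$.

Let $\eta\ne0$ lie in the real closure of $\cH$. In a nontrivial relation $\sum h_i\eta^i=0$ over $\cH$, two terms must have a finite nonzero limiting ratio. Hence $\eta\sim c\,\fm$. By maximality, $\cH$ is real closed.

Suppose that $\eta'\in\cH$ and $\eta\notin\cH$. For $b\in\cH$, the derivative of $\eta-b$ is a nonzero element of $\cH$. Every monomial $\fm$ is asymptotic to a constant times the derivative of a nonconstant monomial. Indeed, use $\fm$ itself if $\theta\ne1$. Otherwise use $\fm\ell_0\cdots\ell_j$, where $j$ is the first index with $a_j\ne-1$ and omitted exponents count as $0$. By l'H\^opital's rule, $\eta-b\sim c\,\fm$ for some monomial, possibly $1$. Polynomials in $\eta$ over $\cH$ split into factors $\eta-b$ and $(\eta-b)^2+b_1^2$ with $b,b_1\in\cH$. So $\cH(\eta)$ is a monomial field, which contradicts maximality. Thus $\cH$ is closed.\eop

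\noindent{\bf Proof of Lemma \ref{le:ring}:} Let $\eta\sim c\,\fm$. If $\fm\ne1$, then $\eta'\sim c\,d\fm/d\tau=O(\fm)$ by l'H\^opital's rule. If $\fm=1$, then $\eta'\to0$. In both cases $\eta'=O(|\eta|)$. Also $\eta=O(e^{K\tau})$, so $\cE$ is a ring of sequences of polynomial growth.

The $k$th derivative of $\eta(\log t)$ is $t^{-k}\eta_k(\log t)$, with $\eta_k\in\cH$ and $\eta_k=O(|\eta|)$. Taylor's formula now gives stability under the shift, and (a).

Let $\gamma\in\cE$ fail to be $O(N^{-a})$, and approximate it within $O(N^{-a-1})$ by $\eta(\log N)\sim c\,\fm(N)$. Then $N^{a}\fm(N)\to\infty$, so $\gamma\sim c\,\fm$. If $\eta(\log N)$ approximates $\gamma$ within $O(N^{-b})$ for a large $b$, its reciprocal approximates $1/\gamma$ within $O(N^{2a-b})$. This proves (b).

For (c), replace finitely many terms of each $\gamma_k$ by $0$ so that $|\gamma_k|\le2^{-k}N^{1-k}$ for all $N\ge1$, and take the sum.\eop

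\section{Proof of Lemma \ref{le:boot}}\label{ap:boot}
First consider a coordinate with $\theta=J_{ii}\ne1$. We have $r_i^+-\theta r_i=\gamma+O(N^{-a-\epsilon})$ with $\gamma\in\cE$. Let $\partial\gamma=\gamma^+-\gamma$, and put
\[
p=\sum_{j<k}(1-\theta)^{-j-1}(-\partial)^j\gamma\in\cE .
\]
For large $k$, Lemma \ref{le:ring}(a) shows that $s=r_i-p$ satisfies $s^+-\theta s=O(N^{-a-\epsilon})$. Solve this recurrence forward if $\theta<1$. If $\theta>1$, solve it backward from infinity, which is allowed because $s$ has polynomial growth. In both cases $s=O(N^{-a-\epsilon})$.

Let $w$ consist of the coordinates with $J_{ii}=1$. Inserting the result for the other coordinates, we obtain a vector $\eta$ over $\cH$ with
\begin{equation}\label{eq:slow}
N(w^+-w)=B_1(\log N)w+\eta(\log N)+O(N^{-a-\epsilon}).
\end{equation}
Summation gives $\sum_{N\le k<2N}\eta(\log k)/k=O(N^{-a})$. On this range each nonzero component of $\eta$ has constant sign and varies by a bounded factor. Hence $\eta(\tau)=O(e^{-a\tau})$, and $w^+-w=O(N^{-a-1})$.

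Let $Y$ be the piecewise linear function with $Y(\log N)=w(N)$. Since $B_1'=O(1)$, $\eta'=O(e^{-a\tau})$ and $\epsilon\le1$, equation (\ref{eq:slow}) gives
\[
Y'=B_1(\tau)Y+\eta(\tau)+O(e^{-(a+\epsilon)\tau}).
\]
The matrix $B_1(\tau)$ converges, being bounded over $\cH$. By Lemma \ref{le:shadow}, $Y$ is within $O(e^{-(a+\epsilon/2)\tau})$ of an exact solution of $w'=B_1w+\eta$. That solution has coordinates in $\cH$. This proves the first assertion.

For the second, write $r=p+s$ with $p\in\cE^d$ and $s=O(N^{-a})$, starting from $p=0$. Then $s^+-Ms=Mp-p^+\in\cE^d$. By the first assertion, $a$ can be raised by $\epsilon/2$ any number of times.\eop

\section{Proof of Lemma \ref{le:good}}\label{ap:good}
(a) Extensions are immediate. Tensor products of matrices of the kinds (\ref{eq:good}) are again of these kinds, which gives the assertion on tensor products.

For submodules and quotients, take the induced filtrations. It is enough to consider a submodule $V$ of a module with matrix $M=O(N^{-\epsilon})$. By Lemma \ref{le:ring}(b), one of the maximal minors of a basis matrix of $V$ has the largest order of growth. By Cramer's rule, $V$ is the graph of a bounded linear map over the corresponding coordinates. So there is a change of basis $T$ adapted to $V$, with $T$ and $T^{-1}$ bounded. Then $T^+MT^{-1}=O(N^{-\epsilon})$, and its diagonal blocks are matrices of $V$ and of the quotient.

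\medskip
(b) Group the coordinates by the eigenvalues of $J$. Suppose that the off-diagonal blocks of $M$ are $O(N^{-k})$ with $k\ge1$. Put $Y_{ij}=M_{ij}/(J_{ii}-J_{jj})$ if $J_{ii}\ne J_{jj}$, and $Y_{ij}=0$ otherwise. By Lemma \ref{le:ring}(a),
\[
(I+Y)^+M(I+Y)^{-1}=M+YJ-JY+O(N^{-k-1}).
\]
The off-diagonal blocks are now $O(N^{-k-1})$, and the diagonal blocks have changed by $O(N^{-k-1})$. Repeat this for $k=1,2,\dots$, and apply Lemma \ref{le:ring}(c) to the products of the changes of basis. We obtain a basis in which $M$ is block diagonal over $\cK$, with each diagonal block $M_\theta$ changed by only $O(N^{-2})$. These blocks are still prepared.

The block $M_0$ is $O(1/N)$. For $\theta>0$ we have $\theta^{-1}M_\theta=I+O(1/N)$. Hence a fundamental matrix $U$ of $U^+=\theta^{-1}M_\theta U$ and its inverse have polynomial growth. By Lemma \ref{le:boot} the entries of $U$ lie in $\cE$, and its determinant is not flat. The change of basis $T=U^{-1}$ turns $M_\theta$ into $\theta I$.

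\medskip
(c) An invertible matrix over $\cK$ lifts to an invertible matrix $T$ over $\cE$, and replacing $G$ by $TG$ does not affect the conclusion. So we may assume that, up to flat terms, $M$ is block lower triangular with diagonal blocks as in (\ref{eq:good}). Multiply the $j$th block of $G$ by $N^{-jK}$ with $K$ large. All off-diagonal blocks become $O(N^{-2})$, and the $j$th diagonal block is multiplied by $(1+1/N)^{-jK}$. Now $M$ is prepared, with a constant diagonal matrix $B$.

Assume that $G$ is not eventually zero, so that $G(N)\ne0$ for all large $N$. Split $G$ into parts $G_\theta$ according to the eigenvalues of $J$, and put $\|G\|=\max_\theta|G_\theta|$. Then $|G_\theta^+|=\theta|G_\theta|+o(\|G\|)$. If the maximum is attained at $\theta$ at a large time $N$, it cannot be attained at a smaller eigenvalue at time $N+1$. It is therefore eventually attained at a fixed $\theta$.

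If $\theta=0$, then $\|G^+\|/\|G\|\to0$, and $G$ is negligible. If $\theta>0$, then $\|G^+\|/\|G\|=\theta+O(1/N)$, so $N^{-K}\le\theta^{-N}\|G\|\le N^K$ for large $N$. Thus $\theta^{-N}G$ is not flat. Its entries lie in $\cE$ by Lemma \ref{le:boot}, applied to $\theta^{-1}M$.\eop

\begin{thebibliography}{99}\small
\bibitem{ari} S. Arimoto, ``An algorithm for computing the capacity of arbitrary discrete memoryless channels,'' IEEE Trans. Inf. Theory, vol. 18, pp. 14--20, 1972.
\bibitem{azi} W. Azizian, F. Iutzeler, J. Malick and P. Mertikopoulos, ``The rate of convergence of Bregman proximal methods: local geometry versus regularity versus sharpness,'' SIAM J. Optim., vol. 34, 2024.
\bibitem{bla} R. E. Blahut, ``Computation of channel capacity and rate-distortion functions,'' IEEE Trans. Inf. Theory, vol. 18, pp. 460--473, 1972.
\bibitem{bod} S. Bodine and D. A. Lutz, {\it Asymptotic Integration of Differential and Difference Equations}, Springer, 2015.
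\bibitem{bos} M. Boshernitzan, ``Discrete `orders of infinity','' Amer. J. Math., vol. 106, 1984.
\bibitem{csi} I. Csisz\'ar and G. Tusn\'ady, ``Information geometry and alternating minimization procedures,'' Statistics and Decisions, Suppl. 1, pp. 205--237, 1984.
\bibitem{fas} M. Fasoulakis, K. Varsos and A. Traganitis, ``Revisit the Arimoto-Blahut algorithm: new analysis with approximation,'' arXiv:2407.06013, 2024.
\bibitem{hof} J. Hofbauer and K. Sigmund, {\it Evolutionary Games and Population Dynamics}, Cambridge Univ. Press, 1998.
\bibitem{kin} J. F. C. Kingman, ``Ergodic properties of continuous-time Markov processes and their discrete skeletons,'' Proc. London Math. Soc., vol. 13, 1963.
\bibitem{mats} H. Matsumura, {\it Commutative Ring Theory}, Cambridge Univ. Press, 1986.
\bibitem{mat} G. Matz and P. Duhamel, ``Information geometric formulation and interpretation of accelerated Blahut-Arimoto-type algorithms,'' Proc. IEEE Information Theory Workshop, 2004.
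\bibitem{nthw} K. Nakagawa, Y. Takei, S. Hara and K. Watabe, ``Analysis of the convergence speed of the Arimoto-Blahut algorithm by the second order recurrence formula,'' arXiv:2009.08780, 2020; IEEE Trans. Inf. Theory, vol. 67, 2021. Numbers refer to the arXiv version.
\bibitem{nth} K. Nakagawa, Y. Takei and S. Hara, ``On a proof of the convergence speed of a second-order recurrence formula in the Arimoto-Blahut algorithm,'' arXiv:2209.04961, 2022.
\bibitem{nov} D. Novikov and S. Yakovenko, ``Trajectories of polynomial vector fields and ascending chains of polynomial ideals,'' Ann. Inst. Fourier, vol. 49, 1999.
\bibitem{rss} J.-P. Rolin, F. Sanz and R. Sch\"afke, ``Quasi-analytic solutions of analytic ordinary differential equations and o-minimal structures,'' Proc. London Math. Soc., vol. 95, 2007.
\bibitem{ros} M. Rosenlicht, ``Hardy fields,'' J. Math. Anal. Appl., vol. 93, pp. 297--311, 1983.
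\bibitem{sou} D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro, ``The implicit bias of gradient descent on separable data,'' J. Mach. Learn. Res., vol. 19, 2018.
\bibitem{wan} Q. Wang, ``Relaxation kernel, spectral dissipation, and global convergence of Blahut--Arimoto dynamics,'' arXiv:2604.25106, 2026.
\bibitem{yu} Y. Yu, ``Squeezing the Arimoto-Blahut algorithm for faster convergence,'' IEEE Trans. Inf. Theory, vol. 56, 2010.
\bibitem{pre1} ``Non-oscillation of real analytic gradient trajectories,'' arXiv:2612.21513, 2026.
\bibitem{pre2} ``Non-oscillation of gradient trajectories for definable potentials,'' arXiv:2612.33902, 2026.
\end{thebibliography}
\end{document}
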